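\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\cN}{\mathcal N}
\newcommand{\df}{\mathrm{df}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Does Signal Add Complexity? The Exact Relation Between\\ Emergent and Intrinsic Degrees of Freedom}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Patil, Du and Tibshirani measure the complexity of a predictor by its random-X degrees of freedom, computed either on the actual data (emergent) or on pure noise (intrinsic). They find that the first is generally the larger, and leave the comparison open for general nonlinear predictors. We settle it for least squares penalized by an arbitrary norm. For Gaussian features of any dimension and covariance, we determine which limiting training and test errors can occur together on pure noise and on data with signal. A single explicit inequality links the two. It implies that intrinsic degrees of freedom is asymptotically at most the golden ratio times the geometric mean of the sample size and emergent degrees of freedom, and both the constant and the exponent are optimal. Signal can therefore reduce complexity by an arbitrarily large factor, even for the lasso, and can turn nearly catastrophic overfitting into nearly benign overfitting. A companion inequality holds in finite samples for every feature distribution. We also prove that signal does add complexity for every norm when the signal is generic, and for every signal when the lasso has independent Gaussian features.
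\end{abstract}

\section{Introduction}

A common way to gauge the complexity of a learning method is to train it on responses that contain no information. This idea underlies Rademacher complexity and the random label experiments of \cite{zhang}. It is attractive because the answer does not depend on an unknown regression function. Its value depends on what the behavior of a method on pure noise says about its behavior on real data.

Patil, Du and Tibshirani \cite{pdt} give this question a precise form. They express the generalization gap of a predictor as the number of features with which least squares would have the same gap. On the actual data this number is the \emph{emergent} random-X degrees of freedom, and on pure noise it is the \emph{intrinsic} one. The difference is read as the complexity due to bias. They show that it is nonnegative for linear smoothers defined by penalized least squares, and asymptotically for the lasso with isotropic Gaussian features. Their experiments agree. They remark that its sign seems hard to analyze for nonlinear predictors in general.

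We determine the relation between the two quantities for all norm penalties. Signal can remove complexity, and there is an exact limit to how much. If pure noise uses a small fraction $\delta$ of the $n$ available degrees of freedom, then every signal uses a fraction of at least about $4\delta^2$, and this bound is attained. For instance, there is a lasso problem with about $0.01n$ degrees of freedom on pure noise, and $0.0004n$ once a single true coefficient is made nonzero. For minimum-norm interpolators, the test error on pure noise places no restriction at all on the test error with signal.

\subsection{Summary and outline}

\paragraph{A distribution-free comparison.} After the definitions in Section~\ref{sec:prelim}, Section~\ref{sec:free} shows that fitting pure noise certifies a generalization gap for every regression function, with a quadratic loss. This holds for all sample sizes and feature distributions.

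\paragraph{The exact relation for Gaussian features.} Section~\ref{sec:exact} contains the main result, Theorem~\ref{thm:main}. It describes, up to its boundary, the set of all limiting training and test errors with and without signal. The sharp comparison of degrees of freedom follows from it.

\paragraph{Case studies.} Section~\ref{sec:cases} proves that signal adds complexity for generic signals under any norm, and for the lasso and group lasso with independent features. It then shows that correlation within pairs of features is already enough to reverse the inequality.

\subsection{Related work}

\paragraph{Optimism and degrees of freedom.} The comparison for linear smoothers rests on the nonnegativity of excess bias, proved by Rosset and Tibshirani \cite{rt}. Kaufman and Rosset \cite{kr} showed that more regularization can increase fixed-X degrees of freedom. Our examples use this effect, with the signal selecting between two penalties contained in one norm. For ridgeless regression, the asymptotic test error is the pure noise error times a factor of at least one \cite{agnostic}. Corollary~\ref{cor:interp} shows that no such factorization holds for general norms. Error bounds for interpolation in general norms are given in \cite{kb,bs}.

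\paragraph{High-dimensional asymptotics.} The fixed point system we use is well known. It is established for separable penalties in \cite{tah}, for the lasso with correlated features in \cite{cmw}, and for convex constraints in \cite{han}. We need it uniformly over all norms and dimensions, so we include a proof from the Gaussian min-max theorem \cite{gordon,toh}. The idea of finding solutions through a convex problem in $L^2$ is taken from \cite{bk}. Our contribution is the comparison of the solutions with and without signal.

\section{Preliminaries}\label{sec:prelim}

\subsection{Emergent and intrinsic degrees of freedom}

We observe i.i.d.\ samples $y_i=f(x_i)+\varepsilon_i$, $i=1,\dots,n$, with $\E f(x_i)^2<\infty$. The errors are independent of the features $X$, and are symmetric with variance $\sigma^2>0$. Write $|\cdot|$ for the Euclidean norm and $g(X)=(g(x_1),\dots,g(x_n))$. For a predictor $\hat f$ and a new sample $(x_0,y_0)$, let
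\[
\err_R=\E(y_0-\hat f(x_0))^2,\qquad \err_T=\tfrac1n\E|y-\hat f(X)|^2,\qquad \opt_R=\err_R-\err_T .
\]
The fixed-X degrees of freedom is $\df_F=\sigma^{-2}\E[\ip{\varepsilon}{\hat f(X)}\mid X]$. The emergent random-X degrees of freedom $\df_R$ is the number $k\in[0,n-1]$ that solves $k/n+k/(n-k-1)=\opt_R/\sigma^2$. Thus $\df_R/n=\omega(\opt_R/\sigma^2)+o(1)$, where
\[
\omega(x)=1+\frac x2-\sqrt{1+\frac{x^2}4}\quad\text{is the inverse of}\quad u\mapsto\frac1{1-u}-(1-u).
\]
The function $\omega$ is increasing and concave, $\omega(x)\le x/2$, and $\omega(1)=\varphi^{-2}$, where $\varphi=(1+\sqrt5)/2$.

Let $\hat f_0$ be the same procedure trained on $(X,\varepsilon)$. Its errors and degrees of freedom are called intrinsic and carry a superscript $\mathrm i$. For Gaussian errors these are the definitions of \cite{pdt}.

\subsection{Norm-regularized predictors}

Let $N$ be a seminorm on a vector space of functions, not depending on the data. We study
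\begin{equation}\label{eq:est}
\hat f\in\operatorname*{argmin}_g\ \frac1{2n}|y-g(X)|^2+N(g),
\end{equation}
and assume that a minimizer exists and is chosen measurably. The tuning parameter is absorbed into $N$. Examples are the lasso, group lasso, nuclear norm and total variation penalties. Two-layer ReLU networks of unrestricted width, globally optimized with weight decay, are also of this form \cite{nts}.

Let $\Pi_C$ denote Euclidean projection onto $C$. As for the lasso \cite{tt}, the residual is a projection onto a closed symmetric convex set:
\begin{equation}\label{eq:proj}
y-\hat f(X)=\Pi_C(y),\qquad C=\{e\in\RR^n:\ip{e}{g(X)}\le nN(g)\text{ for all }g\}.
\end{equation}
Indeed, optimality says that the residual $e$ lies in $C$ and that $\ip{e}{\hat f(X)}=nN(\hat f)$.

\section{A distribution-free comparison}\label{sec:free}

Signal always increases the variance of the fitted values. This gives the following bounds.

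\begin{theorem}\label{thm:free}
For every predictor \eqref{eq:est}, every $n$, every $f$ and every $X$,
\begin{equation}\label{eq:fixed}
\df_F^{\mathrm i}\le\tfrac12\big(\df_F+\sqrt{n\,\df_F}\big).
\end{equation}
Moreover, for every feature distribution,
\begin{equation}\label{eq:free}
\opt_R\ \ge\ \tfrac1n\E|\hat f_0(X)|^2\ \ge\ \max\Big\{\sigma^2\big(\E\,\df_F^{\mathrm i}/n\big)^2,\ \big(\sigma-(\err_T^{\mathrm i})^{1/2}\big)^2\Big\}.
\end{equation}
\end{theorem}

\begin{proof}
First condition on $X$. Put $u=\hat f_0(X)$ and $v=\hat f(X)-\E[\hat f(X)\mid X]$. By \eqref{eq:proj}, $u$ is an odd function of $\varepsilon$, so $\E u=0$. Since $u$ is normal to $C$ at $\Pi_C(\varepsilon)$,
\[
0\ge\ip{u}{\Pi_C(y)-\Pi_C(\varepsilon)}=\ip{u}{f(X)-\hat f(X)+u}.
\]
Taking expectations gives $\E|u|^2\le\E\ip uv$. Hence $\E|u|^2\le\E|v|^2$ and $\E|u-v/2|^2\le\E|v|^2/4$. The map $I-\Pi_C$ is firmly nonexpansive. Applying this to two independent copies of $\varepsilon$ gives $\E|v|^2\le\E\ip\varepsilon v=\sigma^2\df_F$. Now \eqref{eq:fixed} follows from Cauchy--Schwarz and
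\[
\sigma^2\df_F^{\mathrm i}=\tfrac12\E\ip\varepsilon v+\E\ip{\varepsilon}{u-v/2}.
\]

Next average over $X$ as well. Let $Q(g)=|y-g(X)|^2+2nN(g)$, and let $\hat f^{(i)}$ be trained with sample $i$ replaced by an independent copy. The usual replace-one identity \cite{be} reads
\[
\err_R-\E(y_i-\hat f(x_i))^2=\E\big[Q(\hat f^{(i)})-Q(\hat f)\big].
\]
By optimality of $\hat f$, the right side is at least $\E|\hat f^{(i)}(X)-\hat f(X)|^2$. Since $\hat f^{(i)}(X)$ does not depend on $\varepsilon_i$, this is at least $\E\operatorname{tr}\operatorname{Cov}[\hat f(X)\mid X,\varepsilon_{-i}]$. Summing over $i$ and using the Efron--Stein inequality gives $n\,\opt_R\ge\E|v|^2\ge\E|u|^2$. The last two bounds in \eqref{eq:free} follow from Cauchy--Schwarz and the triangle inequality.
\end{proof}

In words, a method that reduces the root mean square of pure noise by $\delta$ has a generalization gap of at least $\delta^2$ for every regression function. The square cannot be removed. The bound \eqref{eq:fixed} is asymptotically attained for every limiting value of $\df_F/n$ (Appendix~\ref{app:construct}), and the family \eqref{eq:family} below attains the order of \eqref{eq:free}.

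\section{The exact relation for Gaussian features}\label{sec:exact}

Theorem~\ref{thm:free} uses only the training fit on pure noise. To bring in the test error we specialize to Gaussian features.

\subsection{Setting and fixed point system}

\begin{assumption}\label{asm}
We have $x_i\sim\cN(0,\Sigma)$ in $\RR^p$ with $\Sigma\succ0$, $\varepsilon_i\sim\cN(0,\sigma^2)$, and $f(x)=x^\top\beta$. The predictor is $x^\top\hat\beta$, fit by \eqref{eq:est} with a norm $N$ on $\RR^p$. As $n\to\infty$, the quantities $p,\Sigma,\sigma,\beta,N$ vary arbitrarily, except that $\beta^\top\Sigma\beta/\sigma^2$ stays bounded.
\end{assumption}

A linear change of variables maps norms to norms, so we may take $\Sigma=I$ and $\sigma=1$. We work with the realized errors and normalized degrees of freedom
\[
\hat R=1+|\hat\beta-\beta|^2,\qquad \hat T=\tfrac1n|y-X\hat\beta|^2,\qquad \hat D=\omega\big((\hat R-\hat T)_+\big),
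\]
and write $\hat R_0,\hat T_0,\hat D_0$ for their pure noise versions. These are also the quantities whose limits are computed for convex penalties in \cite{pdt}. The norm may be arbitrarily small. Our inequalities therefore cover any minimum-norm interpolator that is unique, since it is the limit of the fits with penalty $\lambda N$ as $\lambda\to0$.

Let $K=\{k:\ip kb\le N(b)\text{ for all }b\}$ be the dual ball, and let $z\sim\cN(0,I_p/n)$. For $\tau\ge1$ and $\rho>0$, consider the system
\begin{equation}\label{eq:se}
\E|w|^2=1-\frac1{\tau^2},\qquad \E\ip zw=1-\frac\rho\tau,\qquad\text{where } w=z-\Pi_{K/\rho}(z+\beta/\tau).
\end{equation}

\begin{proposition}\label{prop:se}
Under Assumption~\ref{asm}, the following hold.
\begin{enumerate}
\item[(a)] If bounded sequences $(\tau,\rho)$ solve \eqref{eq:se} up to $o(1)$, then $\hat R-\tau^2\to0$ and $\hat T-\rho^2\to0$ in probability. If also $\rho\to0$, the same is true of any minimum-$N$ interpolator.
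\item[(b)] Every subsequence has a further subsequence along which either $\hat R\to\infty$ in probability, or \eqref{eq:se} has bounded exact solutions.
\end{enumerate}
Both parts remain true for an independent signal $\beta\sim\cN(0,s^2I/p)$ with $s$ bounded and $p\to\infty$, if the expectations in \eqref{eq:se} include $\beta$.
\end{proposition}

The proofs for this section are in Appendix~\ref{app:exact}.

\subsection{The attainable region}

Call $(\tau_0,\rho_0,\tau,\rho)\in[0,\infty)^4$ \emph{attainable} if, for some sequence of problems satisfying Assumption~\ref{asm},
\[
(\hat R_0,\hat T_0,\hat R,\hat T)\to(\tau_0^2,\rho_0^2,\tau^2,\rho^2)\quad\text{in probability}.
\]
We use the coordinates
\begin{equation}\label{eq:coord}
r=1-\frac1{\tau^2},\qquad d=1-\frac\rho\tau,\qquad D=\omega(\tau^2-\rho^2)=\omega\Big(\frac{1-(1-d)^2}{1-r}\Big),
\end{equation}
and likewise $r_0,d_0,D_0$. Here $r$ is the share of test error in excess of the noise, and $d$ is the fraction of degrees of freedom that makes generalized cross-validation exact. On $[0,1)\times[0,1]$, $D$ is increasing in both $r$ and $d$. For least squares, $r=d=D=\lim p/n$.

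\begin{theorem}\label{thm:main}
Every attainable quadruple satisfies $0\le r_0\le d_0\le1$, $\ r\ge0$, $\ 0\le d\le1$, and
\begin{equation}\label{eq:main}
\rho\,\Big(d_0-\min\big\{\sqrt{r_0r},\ \sqrt{r_0d},\ d\big\}\Big)\ \le\ \rho_0\,(d_0-r_0).
\end{equation}
Conversely, every quadruple for which all these inequalities are strict is attainable. It is attained with $\Sigma=I$, with $p/n$ converging to a finite limit, and with one nonzero coefficient in $\beta$. In these examples the expected errors converge too, so that $\df_R^{\mathrm i}/n\to D_0$ and $\df_R/n\to D$.
\end{theorem}

Thus \eqref{eq:main} is everything that the errors on pure noise reveal about the errors with signal. Two special cases, both with $\rho>0$, help to interpret it. If the method fits pure noise as least squares does, so that $r_0=d_0$, then \eqref{eq:main} forces $r\ge r_0$ and $d\ge d_0$, and signal adds complexity. If signal raises the training error, so that $\rho\ge\rho_0$, then \eqref{eq:main} forces $r\ge r_0$, and it raises the test error too.

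The norms that fill the region are simple. Split $b$ into two groups $b_1,b_2$ and a scalar $b_3$, and let
\begin{equation}\label{eq:switch}
N(b)=\max\big\{G_0(b_1,b_2),\ G_1(b_1,b_2)+\eta|b_3|\big\},
\end{equation}
where $G_0,G_1$ are weighted group lasso penalties. On pure noise the first term is active. A signal in $b_3$ activates the second term, and so changes the way in which the other coordinates fit the noise.

\subsection{Consequences for degrees of freedom}

\begin{corollary}\label{cor:gold}
Under Assumption~\ref{asm}, for a universal constant $C$,
\[
\hat D_0\le\min\Big\{\varphi\,\hat D^{1/2},\ \tfrac12\hat D^{1/2}+C\hat D\Big\}+o_P(1).
\]
Neither $\varphi$ nor the factor $\frac12$ can be reduced, and the exponent $\frac12$ cannot be increased.
\end{corollary}

The second bound is attained by the family
\begin{equation}\label{eq:family}
r_0=\delta^2,\quad d_0=\delta,\quad r=d=4\delta^2,\qquad 0<\delta\le\tfrac13,
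\end{equation}
for which $D_0=\delta+O(\delta^2)$ and $D=4\delta^2$. Almost all of the intrinsic complexity then disappears when signal is added. The first bound is approached near interpolation, where \eqref{eq:main} becomes vacuous.

\begin{corollary}\label{cor:interp}
For any $\tau_0,\tau\in(1,\infty)$, there is a sequence of problems satisfying Assumption~\ref{asm} whose minimum-norm interpolators have $\hat R_0\to\tau_0^2$ and $\hat R\to\tau^2$ in probability.
\end{corollary}

In the terminology of \cite{mallinar}, one interpolator can be arbitrarily close to catastrophic on pure noise and arbitrarily close to benign with signal.

\section{Case studies}\label{sec:cases}

We now give conditions under which signal does add complexity. The proofs are in Appendix~\ref{app:cases}.

\subsection{Generic signals}

\begin{theorem}\label{thm:generic}
Under Assumption~\ref{asm}, the following hold for every sequence of norms.
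\begin{enumerate}
\item[(a)] If the signal is instead drawn as $\beta\sim\cN(0,s^2\sigma^2\Sigma^{-1}/p)$, with $s$ bounded and $p\to\infty$, then $\hat D\ge\hat D_0-o_P(1)$.
\item[(b)] Multiplying $N$ by factors $\lambda_n\ge1$ increases $\hat D_0$ by at most $o_P(1)$.
\end{enumerate}
\end{theorem}

By part (a), signals that reduce complexity have vanishing probability under a prior that is isotropic in the prediction metric. Part (b) extends the monotonicity in $\lambda$ shown in \cite{pdt} for the isotropic lasso to all norms and covariances.

\subsection{Lasso with independent features}

\begin{theorem}\label{thm:lasso}
Under Assumption~\ref{asm}, let $N(b)=\sum_j\lambda_j|b_{S_j}|$ for a partition $\{S_j\}$ of the coordinates. Suppose that $\Sigma$ is diagonal, with equal variances within each group. Then $\hat D\ge\hat D_0-o_P(1)$ for every signal.
\end{theorem}

Groups of size one give the lasso with independent features of arbitrary variances, in any dimension. The isotropic proportional case is stated in \cite{pdt}. The argument there passes through $\rho\ge\rho_0$, which can fail for small penalties when $p>n$. Our proof treats the case $\rho<\rho_0$ separately.

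\subsection{Lasso with correlated features}

\begin{proposition}\label{prop:lasso}
\begin{enumerate}
\item[(a)] Every quadruple that satisfies the inequalities of Theorem~\ref{thm:main} strictly is attained by the lasso with one nonzero true coefficient, if the Gaussian features may be arbitrarily many and linearly dependent. The expected errors converge too.
\item[(b)] There are constants $c\in(0,1)$, $\gamma>1$ and $s>0$ with the following property. Let the features form independent standard Gaussian pairs with correlation $c$, let $p/n\to\gamma$ and $\sigma=1$, and let every true coefficient equal $s/\sqrt n$. Then the minimum $\ell_1$ norm interpolator has $\lim\hat R<\lim\hat R_0$ and $\lim\hat D<\lim\hat D_0$, the limits being in probability.
\end{enumerate}
\end{proposition}

The covariance in part (b) has a bounded condition number. So the reversal occurs in the usual proportional regime, for a standard estimator.

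\section{Discussion}

For norm-regularized predictors, intrinsic degrees of freedom is a lower bound on emergent degrees of freedom for generic signals. Over all signals it gives only a quadratic lower bound. The ``degrees of freedom due to bias'' of \cite{pdt} is therefore a signed quantity, and it can cancel almost all of the intrinsic part. Conclusions about non-Euclidean interpolators that are drawn from pure noise need a separate argument before they are applied to data with signal.

Our general bounds for Gaussian features concern realized errors. The lower bounds on $\hat D$ carry over to $\df_R/n$ by Fatou's lemma, because $\hat T\le|y|^2/n$ is uniformly integrable. We have not shown that $\hat R_0$ is uniformly integrable for every norm. It also remains open to find the attainable region at a fixed ratio $p/n$, and to decide whether Theorem~\ref{thm:lasso} holds for the nuclear norm with isotropic features.

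\appendix

\section{Proofs for Section~\ref{sec:exact}}\label{app:exact}

\subsection{Proof of Proposition~\ref{prop:se}}

We treat fixed and Gaussian $\beta$ together. ``With high probability'' means with probability tending to one. Put
\[
u(h)=|\varepsilon-Xh|/\sqrt n,\qquad Q(h)=u(h)^2/2+N(\beta+h).
\]
Then $\hat h=\hat\beta-\beta$ minimizes $Q$, $\hat R=1+|\hat h|^2$ and $\hat T=u(\hat h)^2$. Let
\[
\tilde u(h)=\big(\chi\sqrt{1+|h|^2}+z_0-\ip zh\big)_+,
\]
where $\chi\ge0$, $n\chi^2\sim\chi^2_n$ and $z_0\sim\cN(0,1/n)$, and $\chi,z_0,z$ are independent. We apply the Gaussian min-max theorem \cite{gordon,toh} to the matrix $[X,\varepsilon]$, conditionally on $\beta$. For compact $S$, continuous $\psi$ and $c\in\RR$, it gives
\begin{align}
\PP\big(\min_S(u+\psi)<c\big)&\le2\,\PP\big(\min_S(\tilde u+\psi)\le c\big),\label{eq:g1}\\
\PP\big(\min_S(u+\psi)>c\big)&\le2\,\PP\big(\min_S(\tilde u+\psi)\ge c\big)\quad\text{if $S$ and $\psi$ are convex}.\label{eq:g2}
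\end{align}
We also use the Gaussian Poincar\'e inequality for $(z,\beta)$, whose constant tends to zero.

\begin{lemma}\label{lem:se}
Let $\tau\ge1$, $\rho>0$ and $\zeta\ge0$ be bounded sequences. Put
\[
1/\mu=1/\tau+\zeta,\qquad h_*=\mu z-\Pi_{\mu K/\rho}(\beta+\mu z),\qquad t=(\E|h_*|^2)^{1/2}.
\]
Suppose that $t^2=\tau^2-1+o(1)$ and $\E\ip z{h_*}=\tau-\rho+o(1)$. Then $|\hat h|\ge t-o_P(1)$. If $\zeta=0$, then $|\hat h|=t+o_P(1)$ and $u(\hat h)=\rho+o_P(1)$. If $\rho\to0$, these conclusions also hold for minimum-$N$ interpolators.
\end{lemma}

\begin{proof}
Let $b_*=\beta+h_*$ and $\xi=z-h_*/\mu$. Then $\rho\xi\in K$ and $b_*$ is normal to $K$ at $\rho\xi$, so $N(b_*)=\rho\ip\xi{b_*}$. Put $\bar N=\E N(b_*)$, which is positive because $K$ is bounded. Projection is monotone and $K$ is symmetric, so $\E\ip{h_*}\beta\le0$. Define $q=\E\ip\xi\beta$ and $\ell(x)=\sqrt{1+x^2}-tx/\mu$. The hypotheses give
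\begin{equation}\label{eq:value}
\rho+\bar N/\rho=\rho+q+\E\ip z{h_*}-t^2/\mu=q+\ell(t)+o(1).
\end{equation}
In particular, $\bar N/\rho$ is bounded. Let $Q_*=\rho^2/2+\bar N$.

\emph{Step 1: a lower bound.} The variables $|h_*|,|b_*|,|\beta|$ are uniformly Lipschitz in $(z,\beta)$, so their variances vanish. Also $\ip z\beta=o_P(1)$. Hence $|h_*|=t+o_P(1)$ and, by polarization, $\ip\xi\beta=q+o_P(1)$. For every $h$,
\[
N(\beta+h)/\rho-\ip zh\ \ge\ \ip\xi{\beta+h}-\ip zh\ \ge\ \ip\xi\beta-|h_*||h|/\mu .
\]
So for any fixed $M$, we have $\tilde u(h)+N(\beta+h)/\rho-\ell(|h|)\ge q-o_P(1)$ uniformly on $|h|\le M$. By \eqref{eq:g1} the same holds with $u$ in place of $\tilde u$. With \eqref{eq:value}, this gives, uniformly on $|h|\le M$,
\begin{equation}\label{eq:lower}
\frac{Q(h)-Q_*}\rho\ \ge\ \frac{(u(h)-\rho)^2}{2\rho}+\ell(|h|)-\ell(t)-o_P(1).
\end{equation}

\emph{Step 2: a nearly optimal point.} Fix a small $\delta>0$ and let
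\[
U(b)=\frac{\tau^2+1+|b-\beta|^2}{2\tau}-\ip zb .
\]
On bounded sets of $h$ we have $\tilde u(h)\le(U(\beta+h)+o_P(1))_+$. Moreover $\E U(b_*)=\rho+o(1)$ and
\[
\E\ip{z-h_*/\tau}{b_*}=1/\tau-\rho-\E\ip{h_*}\beta/\tau+o(1)\ge1/\tau-\rho+o(1).
\]
Expanding the quadratic, for small $\delta$ and large $n$,
\[
\E U((1+\delta)b_*)\le c,\qquad\text{where } c=(1+\delta)\rho-\frac\delta{2\tau}\ge-1 .
\]
Put $\kappa=(1+\delta)\bar N$. For $a\ge0$ let $V_a=\min_b\{U(b)+aN(b)/\kappa\}$, with minimizer $b_a$. Then $\E V_a\le c+a$. Strong convexity gives $V_a\le U(0)-|b_a|^2/(2\tau)$. The gradient of $V_a$ in $(z,\beta)$ is $(-b_a,(\beta-b_a)/\tau)$. So the Poincar\'e inequality gives $\operatorname{Var}V_a\le o(1)(1+|\E V_a|)$, and Chebyshev's inequality gives $V_a\le c+a+o_P(1)$ for each fixed $a$.

Since $V_a$ is nondecreasing in $a$ and at most $U(0)=O_P(1)$, a finite grid of values of $a$ gives $\sup_a(V_a-a)\le c+o_P(1)$. By Lagrange duality, the minimizer $b^\circ$ of $U$ on $\{N\le\kappa\}$ has $U(b^\circ)\le c+o_P(1)$.

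By optimality of $b^\circ$, we have $U(\theta b^\circ)\le U(0)-|\theta b^\circ|^2/(2\tau)$ for $\theta\in[0,1]$. If $|b^\circ|$ exceeds a suitable constant, shrinking it to that length thus gives $U\le-1$ with high probability. So there is $M\ge\sup_n t+1$, independent of $\delta$, such that the set $S=\{h:|h|\le M,\ N(\beta+h)\le\kappa\}$ satisfies $\min_S\tilde u\le(c+o_P(1))_+$. With high probability this is less than $(1+\delta)\rho$. By \eqref{eq:g2}, with high probability some $h^\circ\in S$ has $u(h^\circ)\le(1+\delta)\rho$. Then
\begin{equation}\label{eq:upper}
(Q(h^\circ)-Q_*)/\rho\le C\delta,
\end{equation}
with $C$ independent of $\delta$. If $\rho\to0$, then $\min_S\tilde u=0$ with high probability. Letting the threshold in \eqref{eq:g2} decrease to zero, we may then take $u(h^\circ)=0$.

\emph{Step 3: conclusion.} In all cases $Q(\hat h)\le Q(h^\circ)$. By convexity, \eqref{eq:upper} holds on the whole segment from $h^\circ$ to $\hat h$. The function $\ell$ is strongly convex on $[0,M]$, and $\ell'(t)=-\zeta t+o(1)$. By \eqref{eq:lower}, each point of the segment with $|h|\le M$ has $|h|\ge t-C'\sqrt\delta$. This proves the first claim. If $\zeta=0$, each such point has $\big||h|-t\big|+|u(h)-\rho|\le C'\sqrt\delta$. The segment then cannot reach the sphere $|h|=M$, so this bound applies to $\hat h$. Finally let $\delta\to0$.
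\end{proof}

Part (a) of the proposition is Lemma~\ref{lem:se} with $\zeta=0$ and $h_*=\tau w$.

For part (b), fix $L\ge1+\sup_n(\E|\beta|^2)^{1/2}$. Over functions $h$ of $(z,\beta)$ with $\E|h|^2\le L^2$, minimize
\[
\tfrac12\Big(\sqrt{1+\E|h|^2}-\E\ip zh\Big)_+^2+\E N(\beta+h).
\]
This is convex and continuous on $L^2$, so a minimizer $h_*$ exists. Put $t^2=\E|h_*|^2$, $\tau=\sqrt{1+t^2}$ and $\rho=(\tau-\E\ip z{h_*})_+$. If $\rho=0$, the first term has zero derivative, so $h_*$ minimizes the second term. Then $h_*=-\beta$ and $\rho=\tau$, a contradiction. Thus $\rho>0$.

The optimality condition gives a multiplier $\zeta\ge0$, zero if $t<L$, such that almost surely $\rho(z-h_*/\mu)\in\partial N(\beta+h_*)$, where $1/\mu=1/\tau+\zeta$. This is the formula for $h_*$ in Lemma~\ref{lem:se}. It is a monotone function of $z$, so $\E\ip z{h_*}\ge0$ and $\rho\le\tau$.

If $t<L$, then $(\tau,\rho)$ solves \eqref{eq:se} exactly. If $t=L$, then $\E\ip{h_*}{b_*}\ge L$, so $0\le\bar N/\rho\le\tau-L/\mu$. Hence $\zeta$ is bounded, and Lemma~\ref{lem:se} gives $|\hat h|\ge L-o_P(1)$. Along any subsequence, either the first case occurs infinitely often for some $L$, or the second occurs eventually for every $L$. This proves (b). \qed

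\subsection{The pure noise system}

For $x>0$, let $w_x=z-\Pi_{K/x}(z)$, and define
\[
\mathsf r(x)=\E|w_x|^2,\qquad \mathsf d(x)=\E\ip z{w_x},\qquad F(x)=1-\mathsf d(x)-x\sqrt{(1-\mathsf r(x))_+}.
\]

\begin{lemma}\label{lem:null}
The functions $\mathsf r$ and $\mathsf d$ are nondecreasing, $\mathsf r<\mathsf d$, and $F(1)\le0$. If $F(x)\le0$, then \eqref{eq:se} with $\beta=0$ has a solution $(\tau_0,\rho_0)$ with $r_0\le\mathsf r(x)$ and $d_0\le\mathsf d(x)$.
\end{lemma}

\begin{proof}
Since $|w_x|$ is the distance from $z$ to $K/x$, $\mathsf r$ is nondecreasing. For $\mathsf d$, let $C$ be closed and convex with $0\in C$, and let $1<c\le2$. Put $k=\Pi_Cz$, $k'=\Pi_{cC}z$ and $\Delta=k'-ck$. The two projection inequalities give $\ip k\Delta\ge\ip z\Delta\ge\ip{k'}\Delta$. Hence
\[
(|k'|-|k|)(|k'|-c|k|)\le\ip{k'-k}\Delta\le0,
\]
so $|k'|\ge|k|$. Since $\ip zk\ge|k|^2$,
\[
\ip z{k'-k}\ge\ip{k'}\Delta+(c-1)|k|^2\ge(|k'|-|k|)\big(|k'|-(c-1)|k|\big)\ge0 .
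\]
Iterating shows that $\mathsf d$ is nondecreasing.

Next, $\mathsf d(x)-\mathsf r(x)=\E N(w_x)/x>0$, which implies $F(1)\le0$. The function $F$ is continuous and tends to one as $x\to0$. So if $F(x)\le0$, it has a root $\rho_0\le x$. If $\mathsf r(\rho_0)\ge1$, then $\mathsf d(\rho_0)=1$, contradicting $\mathsf r<\mathsf d$. Thus $\tau_0=(1-\mathsf r(\rho_0))^{-1/2}$ completes the solution.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}: necessity}\label{app:nec}

By Proposition~\ref{prop:se}, an attainable quadruple is a limit of exact solutions of \eqref{eq:se} with and without signal. It therefore suffices to prove the inequalities for exact solutions at a fixed $n$. Let $w,w_0$ be the corresponding maps, and put $\xi=z-w$ and $\xi_0=z-w_0$. Lemma~\ref{lem:null} gives $r_0\le d_0$.

We have $\rho\xi\in K$, and $w_0$ is normal to $K$ at $\rho_0\xi_0$. Hence $\rho\ip{w_0}\xi\le\rho_0\ip{w_0}{\xi_0}$. Taking expectations,
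\begin{equation}\label{eq:normal}
\rho\big(d_0-\E\ip{w_0}w\big)\le\rho_0(d_0-r_0).
\end{equation}

For Lipschitz maps $A,B$, write $\Gamma(A,B)=\operatorname{tr}\operatorname{Cov}(A(z),B(z))$. The Gaussian covariance identity states that
\[
\Gamma(A,B)=\frac1n\int_0^1\E\operatorname{tr}\big[\nabla A(z)^\top\,\nabla B\big(tz+\sqrt{1-t^2}\,z'\big)\big]\,dt,
\]
with $z'$ an independent copy of $z$. As in \cite{hu}, it follows that $\Gamma(A,B)\ge0$ when $A$ and $B$ are gradients of convex functions, because their Jacobians are then positive semidefinite. This applies to $w$, $\xi$ and $\xi_0$. Since $\Gamma(w,z)=d$,
\[
0\le\Gamma(w,w)=d-\Gamma(w,\xi)\le d,\qquad \Gamma(w,w_0)=d-\Gamma(w,\xi_0)\le d .
\]
Also $\Gamma(w,w)\le r$. By symmetry $\E w_0=0$, so $\E\ip{w_0}w=\Gamma(w,w_0)$. By the last display and Cauchy--Schwarz, this is at most $\min\{\sqrt{r_0r},\sqrt{r_0d},d\}$. Substituting in \eqref{eq:normal} gives \eqref{eq:main}. \qed

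\subsection{Proof of Theorem~\ref{thm:main}: sufficiency}\label{app:construct}

\begin{lemma}\label{lem:construct}
Let $0<r_0<d_0\le1$, $0<r<1$ and $0<d\le1$. Let $\rho,\rho_0$ be any positive numbers for which \eqref{eq:main} is strict. Then there are norms \eqref{eq:switch} with fixed weights and with $p/n$ convergent, and a fixed vector $\theta$ supported on $b_3$, such that $w_0=z-\Pi_{K/\rho_0}(z)$ and $w=z-\Pi_{K/\rho}(z+\theta)$ satisfy
\[
\big(\E|w_0|^2,\ \E\ip z{w_0},\ \E|w|^2,\ \E\ip zw\big)\to(r_0,d_0,r,d).
\]
\end{lemma}

\begin{proof}
We first find $\gamma_j>0$, $A_j\in[0,1]$ and $B_j\in[0,1)$, for $j=1,2$, such that
\begin{gather}
\sum\gamma_jA_j=d_0,\qquad\sum\gamma_jA_j^2=r_0,\qquad\sum\gamma_jB_j=d,\qquad\sum\gamma_jB_j^2<r,\label{eq:mom}\\
\rho\sum\gamma_jA_j(1-B_j)\le\rho_0\sum\gamma_jA_j(1-A_j).\label{eq:active}
\end{gather}
Let $m=\min\{\sqrt{r_0r},\sqrt{r_0d},d,d_0\}$, so that $\rho(d_0-m)<\rho_0(d_0-r_0)$. Put $V=m^2/r_0\le\min\{r,d\}$, and
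\[
\gamma_1=\max\{r_0,V\},\qquad A_*=\sqrt{r_0/\gamma_1},\qquad B_*=\sqrt{V/\gamma_1}.
\]
Then $\gamma_1A_*=\max\{r_0,m\}\le d_0$, $\ \gamma_1B_*=\max\{V,m\}\le d$, and $\gamma_1A_*B_*=m$. Take $B_1$ slightly below $B_*$, then take $\gamma_2$ large, and set
\[
A_2=(d_0-\gamma_1A_1)/\gamma_2,\qquad B_2=(d-\gamma_1B_1)/\gamma_2 .
\]
By the intermediate value theorem, some $A_1\in(0,A_*]$ gives $\sum\gamma_jA_j^2=r_0$, and $A_1\to A_*$ as $\gamma_2\to\infty$. So \eqref{eq:mom} holds and $\sum\gamma_jA_jB_j$ is as close to $m$ as we wish. This gives \eqref{eq:active}.

Let group $j$ have $\lfloor\gamma_jn\rfloor$ coordinates. In \eqref{eq:switch} take
\[
G_0=\rho_0\sum_j(1-A_j)\sqrt{\gamma_j}\,|b_j|,\qquad G_1=\rho\sum_j(1-B_j)\sqrt{\gamma_j}\,|b_j|,\qquad\eta=\rho\Big(r-\sum_j\gamma_jB_j^2\Big)^{1/2},
\]
and let $\theta=(0,0,S)$. The map $I-\Pi_{K/\rho}$ is the proximal map of $N/\rho$. It preserves the direction of each group. On the two group lengths and the last coordinate, it acts as the proximal map of a fixed norm on $\RR^3$. Since $(|z_1|,|z_2|,z_3)\to z^\circ=(\sqrt{\gamma_1},\sqrt{\gamma_2},0)$ in $L^2$, we only need to evaluate these three-dimensional maps at $z^\circ$ and $z^\circ+\theta$.

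The proximal map of $G_0/\rho_0$ sends $z^\circ$ to $(A_1\sqrt{\gamma_1},A_2\sqrt{\gamma_2},0)$. At this point $N=G_0$, by \eqref{eq:active}. Since $N\ge G_0$ everywhere, the proximal map of $N/\rho_0$ has the same value.

For large $S$, the proximal map of $(G_1+\eta|b_3|)/\rho$ sends $z^\circ+\theta$ to $(B_1\sqrt{\gamma_1},B_2\sqrt{\gamma_2},S-\eta/\rho)$, and the second term of \eqref{eq:switch} is active there. So the proximal map of $N/\rho$ has the same value. Subtracting $\theta$ shows that $w$ corresponds to $(B_1\sqrt{\gamma_1},B_2\sqrt{\gamma_2},-\eta/\rho)$. The four limits now follow from \eqref{eq:mom}.
\end{proof}

Given a strict quadruple, apply the lemma and put $\beta=\tau\theta$. Both systems \eqref{eq:se} hold up to $o(1)$, so the quadruple is attained by Proposition~\ref{prop:se}(a). Furthermore $N\ge c|\cdot|$ for a fixed $c>0$, and $N(\hat\beta)\le|y|^2/(2n)$. The errors are therefore uniformly integrable, and their expectations converge. \qed

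\paragraph{Sharpness of \eqref{eq:fixed}.} Take $X=\sqrt n\,I_n$ and standard Gaussian noise. Then $\df_F/n=\E\ip zw$ and $\df_F^{\mathrm i}/n=\E\ip z{w_0}$, with $\rho=\rho_0=1$ and $\beta=\theta$. For $d\in(0,1)$, use the norm above with $\eta=1$, $\gamma=(d,1-d)$, $B=(1,0)$ and $A=\frac12(1+\sqrt d,\sqrt d)$, rounding the group sizes so that $p=n$. Then \eqref{eq:active} is an equality. The same computation gives $\df_F/n\to d$ and $\df_F^{\mathrm i}/n\to(d+\sqrt d)/2$.

\subsection{Proof of Corollaries~\ref{cor:gold} and \ref{cor:interp}}

We argue along subsequences. If $\hat R\to\infty$, then $\hat D\to1$ because $\hat T\le|y|^2/n$, and there is nothing to prove. Otherwise Proposition~\ref{prop:se} gives bounded solutions $(\tau,\rho)$ with $\hat D=D+o_P(1)$. Lemma~\ref{lem:null} gives solutions $(\tau_0,\rho_0)$, and $r_0\le d_0$ means that $\tau_0\rho_0\le1$. If $\tau_0$ is bounded, then $\hat D_0=D_0+o_P(1)$. If $\tau_0\to\infty$, then $D_0\to1$. In both cases $\hat D_0\le D_0+o_P(1)$. It remains to bound $D_0$ using \eqref{eq:main}, which holds for these solutions by Appendix~\ref{app:nec}.

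Put $g=\tau^2-\rho^2$ and $V=\min\{r,d\}$. By \eqref{eq:coord}, $V\le D\le g/2$. Also $\rho^2\ge1+V-g$, and
\begin{equation}\label{eq:D0}
D_0\le\omega(\rho_0^{-2}-\rho_0^2)=1-\rho_0^2 .
\end{equation}
If $\rho_0\le\rho$, then \eqref{eq:main} gives
\begin{equation}\label{eq:prod}
0\le(1-\rho_0/\rho)(d_0-r_0)\le\sqrt{r_0V}-r_0\le V/4,\qquad\text{and hence } r_0\le V.
\end{equation}

\emph{The first bound.} We claim that $1-\rho_0^2\le\sqrt g$. If not, choose $x$ with $\sqrt g<x<1-\rho_0^2$. Then $V\le x^2/2$ and $\rho_0^2<1-x<1+V-x^2\le\rho^2$, so \eqref{eq:prod} applies. Its two factors satisfy
\begin{align*}
1-\frac{\rho_0}\rho&\ge\frac12\Big(1-\frac{\rho_0^2}{\rho^2}\Big)\ge\frac{x+V-x^2}{2(1+V-x^2)},\\
d_0-r_0=\frac1{\tau_0}\Big(\frac1{\tau_0}-\rho_0\Big)&\ge\frac{1-r_0-\rho_0^2}2\ge\frac{x-V}2 .
\end{align*}
Therefore $(x+V-x^2)(x-V)-V(1+V-x^2)\le0$. But this expression is concave in $V$. It equals $x^2(1-x)>0$ at $V=0$ and $x^2(1-x)^2/2>0$ at $V=x^2/2$. This contradiction proves the claim. By \eqref{eq:D0} and the concavity of $\omega$, we get $D\ge\omega(1)\min\{g,1\}\ge\varphi^{-2}D_0^2$.

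\emph{The second bound.} We may assume that $D$ is small. Then $g=O(D)$ and $\rho\ge1-O(D)$. If $\rho_0>\rho$, then \eqref{eq:D0} gives $D_0=O(D)$. Otherwise $r_0\le D$, and both factors in \eqref{eq:prod} are at least $1-\rho_0-O(D)$. So $1-\rho_0\le\frac12\sqrt D+O(D)$. Finally, $D_0\le(\tau_0^2-\rho_0^2)/2\le1-\rho_0+O(D)$.

\emph{Optimality.} For the family \eqref{eq:family}, strictness in \eqref{eq:main} is equivalent to
\[
(1-\delta)^3-(1-2\delta)^3(1+2\delta)(1+\delta)=7\delta^2-17\delta^3+16\delta^5>0,
\]
which holds for $0<\delta\le1/3$. So the factor and the exponent $\frac12$ are optimal. Next fix $r_0<d_0<1$ with $r_0$ near one, and fix $r$ near zero. As $d\to1$ we have $\rho\to0$, so \eqref{eq:main} becomes strict. Hence $(D_0,D)$ can be arbitrarily close to $(1,\varphi^{-2})$, and $\varphi$ is optimal.

\emph{Interpolators.} Apply Lemma~\ref{lem:construct} with $d=d_0=1$, with $r,r_0$ given by $\tau,\tau_0$, and with $\rho/\rho_0$ small. Put $\beta=\tau\theta$, and divide $N$, $\rho$ and $\rho_0$ by $n$. This changes neither $w$, $w_0$ nor the interpolators. Both systems \eqref{eq:se} now hold up to $o(1)$, and Proposition~\ref{prop:se}(a) gives Corollary~\ref{cor:interp}. \qed

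\section{Proofs for Section~\ref{sec:cases}}\label{app:cases}

To prove $\hat D\ge\hat D_0-o_P(1)$, we may assume as above that \eqref{eq:se} has bounded solutions $(\tau,\rho)$. It suffices to find a pure noise solution with $r_0\le r$ and $d_0\le d$. Such a solution is bounded and has $D_0\le D$, so Proposition~\ref{prop:se}(a) completes the argument. With $\xi=z-w$, we use
\begin{equation}\label{eq:xi}
d=p/n-\E\ip z\xi,\qquad r-2d=\E|\xi|^2-p/n .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:generic}}

(a) After whitening, $\beta\sim\cN(0,s^2I/p)$. Write $z+\beta/\tau=\kappa z'$, where $z'$ has the law of $z$ and $\kappa^2=1+ns^2/(p\tau^2)$. Then $\E[z\mid z']=z'/\kappa$ and $\xi=\kappa\,\Pi_{K/(\kappa\rho)}(z')$. By \eqref{eq:xi}, $d=\mathsf d(\kappa\rho)$ and $r\ge\mathsf r(\kappa\rho)$. Hence
\[
F(\kappa\rho)\le1-d-\rho\sqrt{1-r}=0,
\]
and Lemma~\ref{lem:null} gives the required solution.

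(b) We may assume that the pure noise system for $N$ has bounded solutions $(\tau_0,\rho_0)$. For the norm $\lambda N$, the value of $F$ at $\lambda\rho_0$ is $1-d_0-\lambda\rho_0\sqrt{1-r_0}\le0$. Lemma~\ref{lem:null} gives a solution for $\lambda N$ whose coordinates are at most $r_0$ and $d_0$. \qed

\subsection{Proof of Theorem~\ref{thm:lasso}}

After whitening, $K$ is a product of centered Euclidean balls. Let $\Pi$ be the projection onto a ball of radius $a$ in $\RR^k$. Then $|\Pi(y)|$ is nondecreasing in $|y|$ and in $a$. The divergence of $\Pi$ is $k$ inside the ball and $a(k-1)/|y|$ outside, so it is nonincreasing in $|y|$. Shifting a centered isotropic Gaussian vector makes its length stochastically larger. So Stein's lemma and \eqref{eq:xi} give
\[
d\ge\mathsf d(\rho),\qquad r-2d\ge\mathsf r(x)-2\mathsf d(x)\quad\text{for all }x\ge\rho .
\]

Let $(\tau_0,\rho_0)$ be a solution from Lemma~\ref{lem:null}. If $\rho\ge\rho_0$, take $x=\rho$. Then $d\ge\mathsf d(\rho)\ge d_0$ and $r\ge\mathsf r(\rho)\ge r_0$.

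If $\rho<\rho_0$, take $x=\rho_0$, and put $c=1/\tau$ and $c_0=1/\tau_0$. We obtain
\[
c(2\rho_0-c)>c(2\rho-c)\ge c_0(2\rho_0-c_0).
\]
The function $c\mapsto c(2\rho_0-c)$ decreases on $[\rho_0,\infty)$, and $c_0\ge\rho_0$. Hence $c<c_0$. This gives $r>r_0$ and $d=1-\rho c>d_0$. \qed

\subsection{Proof of Proposition~\ref{prop:lasso}}

(a) Take the norm from Lemma~\ref{lem:construct}. Choose points $a_1,\dots,a_m$ with $N(a_j)=1$, one of them on the $b_3$ axis, so that $K'=\{k:\max_j|\ip{a_j}k|\le1\}$ is within Hausdorff distance $1/n$ of $K$. The norm with dual ball $K'$ is
\[
N'(b)=\min\Big\{\|c\|_1:\sum_jc_ja_j=b\Big\}\ge N(b).
\]
So the $N'$-regularized predictor is the lasso on the features $a_j^\top x$. For closed convex sets $C,C'$ at Hausdorff distance $\delta$, adding the two projection inequalities gives
\[
|\Pi_Cy-\Pi_{C'}y|^2\le\delta\big(\operatorname{dist}(y,C)+\operatorname{dist}(y,C')\big).
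\]
Since $\E|z|^2$ is bounded, both systems \eqref{eq:se} still hold up to $o(1)$. The rest follows as in Appendix~\ref{app:construct}.

(b) Whiten each pair. Up to scale, the dual ball of its $\ell_1$ norm becomes the rhombus $C=\operatorname{conv}\{\pm e_1,\pm\delta e_2\}$. Here $\delta^2=(1-c)/(1+c)$, and $e_2$ is the direction of equal coefficients. For $Z\sim\cN(0,I_2)$ and $\vartheta\in\RR^2$, put
\[
\alpha_\vartheta(a)=\E\ip Z{\Pi_{aC}(\vartheta+Z)},\qquad \nu_\vartheta(a)=\E|\Pi_{aC}(\vartheta+Z)|^2 .
\]
As $a\to0$, $\Pi_{aC}(\vartheta+Z)/a$ converges boundedly to the vertex $v_\vartheta$ of $C$ that maximizes $\ip{\vartheta+Z}v$. Hence
\[
\alpha_\vartheta(a)^2/\nu_\vartheta(a)\to J_\vartheta=(\E\ip Z{v_\vartheta})^2/\E|v_\vartheta|^2 .
\]
Take $\vartheta=e_2/(2\delta)$. As $\delta\to0$,
\[
J_0\to\frac2\pi<0.64,\qquad J_\vartheta\to\frac{\big(\E[|Z_1|;\,|Z_1|>\frac12]\big)^2}{\PP(|Z_1|>\frac12)}>0.80 .
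\]

Fix $\delta$ with $J_\vartheta>J_0$. For small $\alpha>0$, continuity gives small $a,a_0$ with $\alpha_\vartheta(a)=\alpha_0(a_0)=\alpha$. Then $\nu_\vartheta(a)<\nu_0(a_0)<\alpha$. Let $\gamma=2/(2-\alpha)$. Scale the penalty so that each factor of $K$ is $n^{-3/2}C$, and put $\rho=1/(an)$ and $\rho_0=1/(a_0n)$. Let $\beta/\tau$ equal $\vartheta/\sqrt n$ on each pair. By \eqref{eq:xi}, $\E\ip zw\to1$ with and without signal, while $\E|w|^2$ tends respectively to
\[
r=1-\tfrac\gamma2\big(\alpha-\nu_\vartheta(a)\big)\qquad\text{and}\qquad r_0=1-\tfrac\gamma2\big(\alpha-\nu_0(a_0)\big).
\]
Thus $r<r_0<1$. With $\tau^2=1/(1-r)$ and $\tau_0^2=1/(1-r_0)$, both systems \eqref{eq:se} hold up to $o(1)$. Proposition~\ref{prop:se}(a) gives $\lim\hat R=\tau^2<\tau_0^2=\lim\hat R_0$. The training errors are zero, so $\lim\hat D<\lim\hat D_0$ as well. \qed

\end{document}
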